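# WHEN DOES SEMANTIC ALIGNMENT LOCK? A CRITICAL TEMPERATURE FOR BASIL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

BASIL initializes Abductive Learning by searching for a logic-consistent bijection between clusters and concept predicates. When the knowledge base is symmetric, the search must commit to one of many equally good bijections, a behavior called *mode locking*. However, existing guarantees assume that this commitment has already begun. We ask whether it begins. We compute the exact linear response of BASIL's matching sampler and obtain the temperature below which a round amplifies a small preference. For Large-K Relational Decipher, the benchmark introduced to demonstrate BASIL's scalability, we prove a sharp threshold as the number $k$ of concepts grows, provided each round samples a sufficiently large polynomial number of candidates. At the published update rates the threshold is $63/73$, below the published temperature of $1$. Above it, BASIL needs $\Omega((k-1)!)$ score evaluations to sample a benign interpretation, and its final matching aligns only $o(k)$ clusters correctly, even when the clusters are perfectly pure.

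## 1 INTRODUCTION

Abductive Learning (ABL) (Zhou, 2019) trains a concept predictor from the outcomes of logical reasoning. Such supervision admits *reasoning shortcuts*, which preserve the outcomes while changing what the concepts mean (Marconato et al., 2023). Anonymous (2027) call bijective shortcuts *benign* and propose BASIL to recover the semantics up to a benign shortcut. Its second stage repeatedly samples bijections from a proposal matrix and moves the matrix toward the best of them.

Benign symmetry creates a difficulty for this search. If symmetries can move any predicate to any other, all cluster-to-predicate pairs are equally promising at the start, so progress depends on amplifying a chance preference. Anonymous (2027) observe such mode locking on Large-K with up to 50 concepts. Their decoding guarantees assume favorable elite margins (Theorem 3), benign elites (Proposition D.2), or a concentrated proposal (Theorem D.1). They do not cover the departure from the uniform start.

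We analyze this departure as a competition. Selection amplifies the directions along which the elites vary unusually strongly, while uniform mixing damps every direction. On Large-K, the advantage supplied by selection vanishes as $k$ grows. In the limit, the hyperparameters alone decide the outcome.

Our contributions are the following:

- **An exact critical temperature.** We determine the sampler's linear response in closed form and derive the amplification threshold of a round, for every task with transitive symmetry (Section 3).
- **A sharp threshold on Large-K.** Below an explicit temperature, the proposal escapes from the uniform matrix in logarithmically many rounds. Above it, the proposal stays there for $k!$ rounds (Section 4).
- **A lower bound for search and decoding.** With the published temperature and rates, large populations make the search no better than uniform sampling, and the decoded interpretation is almost entirely wrong (Sections 4 and 5).

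The Large-K results concern the published sampler, elite weights and decoder, without simplification. Appendix A discusses earlier work.

## 2 REVISITING SEMANTIC ALIGNMENT

**Search.** Identify clusters and predicates with $[k]$. An interpretation is a permutation $\iota$, with matrix $(A_\iota)_{z,p}=\mathbb I[\iota(z)=p]$. Let $\mathbf U$ have all entries $1/k$, and set $\mathbf Q^{(0)}=\mathbf U$.

Each round draws $m$ independent candidates. For one candidate, the utility of $(z,p)$ is $\tau^{-1}\log\mathbf Q_{z,p}$ plus independent standard Gumbel noise. In each *sweep*, every unmatched cluster proposes to its best remaining predicate, and each predicate permanently accepts its best proposal, if it has one. We write $P_{\mathbf Q}$ for the law of the resulting bijection.

The score $S(\iota)$ is the total length of the training examples consistent with $\iota$. The best $\lceil\rho m\rceil$ candidates are the *elites*, with ties broken by index. They receive normalized weights

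$$\omega_j\propto(1+S(\iota_j)-S_{\min})^{1/\tau_s}.\tag{1}$$

Here $S_{\min}$ is the smallest elite score, and $\tau_s$ is the standard deviation of $\log(1+S(\iota_j)-S_{\min})$ over the elites, floored at $10^{-6}$. Other candidates have weight zero. The update is

$$\mathbf Q^{(t+1)}=a\mathbf Q^{(t)}+b\sum_j\omega_jA_{\iota_j}+\eta\mathbf U,\qquad a=(1-\eta)(1-\lambda),\quad b=(1-\eta)\lambda.\tag{2}$$

After $T$ rounds, BASIL returns a maximizer $\hat\iota$ of $\langle\mathbf Q^{(T)},A_\iota\rangle$. We fix $\tau>0$, $\rho,\eta\in(0,1)$ and $\lambda\in(0,1]$, and define

$$\tau^\star=\frac{b}{1-a}<1.$$

The defaults $(\tau,\rho,\lambda,\eta)=(1,0.1,0.7,0.1)$ give $\tau^\star=63/73$.

**Symmetry.** Let $G$ be a transitive group of predicate permutations that preserve all reasoning results. For every dataset, $S$ is constant on each coset $G\iota$. The weights therefore depend only on the candidates' cosets.

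Let $V$ be the space of $k\times k$ matrices with zero row and column sums, with Frobenius norm $\|\cdot\|$. We track the deviation $X_t=k(\mathbf Q^{(t)}-\mathbf U)\in V$.

**Large-K.** Each nonzero $d\in\mathbb Z_k$ receives an independent uniform color $\chi(d)$ from eight colors. Colorings with an extra affine automorphism are rejected. Every ordered pair $i\ne j$ appears four times with label $\chi(j-i)$. Independently, each endpoint keeps its cluster with a fixed probability $p_0\in(0,1]$ and otherwise moves to a uniform wrong cluster. We name the clusters so that the intended interpretation is the identity. As in the benchmark, the benign set is the group $G$ of $k$ cyclic shifts.

## 3 THE CRITICAL TEMPERATURE OF A ROUND

Collisions between proposals make $P_{\mathbf Q}$ complicated, but its first-order behavior is simple. Put

$$H_k=\sum_{i=1}^k\frac1i,\qquad \gamma_k=\frac{k-H_k}{k-1}.$$

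**Lemma 1 (Sampler response).** *There is $c_0=c_0(\tau)>0$ such that, for $k\ge2$, $X=k(\mathbf Q-\mathbf U)\in V$ with $\|X\|\le c_0k^{-2}$, and every $\iota$,*

$$k!\,P_{\mathbf Q}(\iota)=1+\frac{\gamma_k}{\tau}\langle X,A_\iota\rangle+O(k^4\|X\|^2).$$

*The implicit constant depends only on $\tau$.*

The harmonic number appears because, at the uniform proposal, the expected number of sweeps is exactly $H_k$.

**Definition 1 (Elite covariance).** For a coset $c$, define a positive semidefinite operator on $V$ by

$$\Sigma_cX=\frac1{|G|}\sum_{\iota\in c}\langle X,A_\iota\rangle(A_\iota-\mathbf U).$$

If the candidates of round $t$ lie in cosets $c_1,\dots,c_m$, the *elite covariance* is $\Sigma_t=\sum_j\omega_j\Sigma_{c_j}$.

**Theorem 1 (Critical temperature).** *Suppose $\|X_t\|\le c_0k^{-2}$. Conditionally on the past and on $c_1,\dots,c_m$, the mean of $X_{t+1}$ is*

$$M_tX_t+O(k^5\|X_t\|^2),\qquad M_t=aI+\frac{bk\gamma_k}{\tau}\Sigma_t.$$

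*In particular, $\|M_t\|_{\rm op}<1$ if and only if $\tau>\tau^\star k\gamma_k\|\Sigma_t\|_{\rm op}$.*

The covariance has trace $k-1$ on a space of dimension $(k-1)^2$, so $\|\Sigma_t\|_{\rm op}\ge1/(k-1)$. The critical temperature is therefore at least $(1-o(1))\tau^\star$. If all elites on Large-K were benign, then $\|\Sigma_t\|_{\rm op}=1$, and the critical temperature would be about $k\tau^\star$. We show next that the search actually starts at the lower value. Appendix B proves Lemma 1 and Theorem 1.

## 4 MODE LOCKING AT SCALE

In this section $k\to\infty$ and $m\ge k^C$, where $C$ is a sufficiently large constant depending only on $\rho$.

### 4.1 The Elites Favor No Direction

**Definition 2 (Isotropic round).** Let $v_t=\sum_j\omega_j^2$ and $\Sigma'_t=v_t^{-1}\sum_j\omega_j^2\Sigma_{c_j}$. Given a constant $C_0$, round $t$ is *$\delta$-isotropic* if

$$\|k\Sigma_t-I\|_{\rm op}\le\delta,\qquad\|k\Sigma'_t-I\|_{\rm op}\le\delta,\qquad v_t\le\frac{C_0}m,\qquad\max_j\omega_j\le\frac{k^{C_0}}m.$$

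The first condition controls the drift of the proposal, and the others control its sampling noise.

**Proposition 1 (Isotropy on Large-K).** *There is $C_0=C_0(\rho)$ such that, for each fixed $\delta>0$, a Large-K instance has the following property with probability $1-o(1)$. Every round started from $\|X_t\|\le k^{-6}$ is $\delta$-isotropic with conditional probability at least $1-e^{-\sqrt m}$.*

The standardized score of a uniform interpretation is asymptotically Gaussian. The main step is that it has the same limit after reweighting by $\langle X,A_\iota\rangle^2$, uniformly over all directions $X$, including those that point toward a benign interpretation. Appendix C gives the proof.

### 4.2 Trapping and Final Decoding

Probabilities below are over both the instance and the run.

**Theorem 2 (Sharp trapping threshold).** *Run BASIL on Large-K with $m\ge k^C$.*

1. *If $\tau>\tau^\star$ and $T\le k!$, then $\max_{t\le T}\|X_t\|\le m^{-1/3}$ with probability $1-o(1)$. Moreover,*
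$$\Pr[\text{some candidate is benign}]\le\frac{2mT}{(k-1)!}+o(1).$$
2. *If $\tau<\tau^\star$, then with probability $1-o(1)$, $\|X_t\|$ exceeds $k^{-6}$ within $O(\log m)$ rounds.*

Trapping alone does not imply failure. The decoder can return an interpretation that was never sampled, and it depends only on the direction of $X_T$, however small that matrix is. The next theorem closes this route.

**Theorem 3 (Failure of final decoding).** *Run BASIL on Large-K with $m\ge k^C$ and $1\le T\le k!$. Suppose that $\tau>\tau^\star$ or that $T$ is bounded. For every fixed $\alpha\in(0,1)$,*

$$\Pr\Big[\max_{g\in G}|\{z:\hat\iota(z)=g(z)\}|\ge\alpha k\Big]\longrightarrow0.$$

There is no upper bound on $m$. The decoder fails even when the population is so large that benign interpretations appear in every round, because Equation (1) gives them too little weight. Appendix D proves both theorems.

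## 5 CONSEQUENCES

**Hyperparameters.** At $\tau=1$, every fixed positive mixing rate $\eta$ causes trapping. Changing the elite ratio does not move the threshold. Cooling below $\tau^\star$ releases the proposal, but Theorem 3 shows that success would also require the number of rounds to grow.

**Finite concept counts.** At $k=50$ and the default rates, Theorem 1 gives amplification when $49\|\Sigma_t\|_{\rm op}$ exceeds approximately $1.223\,\tau$. Raising $\tau$ from $1$ to $1.1$ raises the required excess over isotropy from 22% to 35%. This is consistent with the failures that Anonymous (2027) report at $\tau=1.1$, although we have not measured $\Sigma_t$ in those runs.

**Easy tasks.** Some symmetries force isotropy for every dataset. Recall that $G$ is *doubly transitive* if it can map any ordered pair of distinct predicates to any other.

**Corollary 1 (Doubly transitive symmetry).** *If $G$ is doubly transitive, then $\Sigma_t=I/(k-1)$, and every round has critical temperature $\tau^\star k(k-H_k)/(k-1)^2$. Suppose also that the benign set is $G$, that $|G|\le k^{O(1)}$, and that the elites are weighted equally. Then Theorems 2 and 3 hold for every dataset, with $k!/|G|$ in place of $(k-1)!$.*

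For example, let $k$ be an odd prime, and let the knowledge base accept $(u,v,w)$ when $u+w=2v$ modulo $k$. The benign shortcuts are the affine permutations. Given pure clusters and all accepted triples, one finds a benign interpretation by naming two clusters $0$ and $1$ and following the progression. With equal weights, $m\ge k^C$ and the default temperature, the search needs $\Omega((k-2)!)$ evaluations to sample one.

## 6 CONCLUSION

We determined when BASIL begins to break a transitive benign symmetry. With large populations, the threshold on Large-K converges to an explicit constant, and the published temperature lies on the side where both sampling and decoding fail.

The lower bounds are asymptotic, and our exponent $C$ is large and unoptimized. They do not contradict the reported successes at $k\le50$ and $m=1000$. We leave open what happens for smaller populations, whether escape below $\tau^\star$ eventually leads to a benign interpretation, and whether downstream ABL training can repair the initialization.

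## REPRODUCIBILITY STATEMENT

No experiments were run. Appendices B–D contain all proofs.

## A RELATED WORK

**Reasoning Shortcuts.** The algorithm, the benchmark and the notion of mode locking are due to Anonymous (2027), who also note that higher temperatures weaken reinforcement. Takemura et al. (2026) and Xu (2026) study shortcuts through symmetry groups. Gao & Jiang (2026) show that ABL training can reach a wrong attracting state despite identifiability. Our obstruction occurs before training and concerns the cost of choosing among benign solutions.

**Cross-Entropy Search.** Costa et al. (2007) give conditions under which the cross-entropy method (Rubinstein, 1997) eventually samples an optimum. For a related algorithm on bit strings, Lehre & Nguyen (2019) prove an exponential lower bound on a deceptive objective, which Doerr & Krejca (2021) remove by taking a larger population. Our bound holds for large populations and for a sampler with dependent coordinates. The competition between selection and randomization is familiar from error thresholds (Eigen, 1971; Lehre, 2010).

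**Random Matchings.** BASIL's sampler is a variant of the adaptive Boston mechanism analyzed by Pritchard & Wilson (2022), with acceptance decided by utility. Coupon-collector arguments are standard for such mechanisms (see Ortega, 2026). Asymptotic normality of doubly indexed permutation statistics is classical (Daniels, 1944; Barbour & Eagleson, 1986). Lemma C.2 adds uniformity over quadratic reweightings. The greedy estimate for Gaussian assignments used in Appendix D appears in Mordant & Segers (2021).

## B ANALYSIS OF ONE ROUND

**Proof of Lemma 1.** Exponentiating the negative utilities and rescaling gives independent exponential costs $\xi_{z,p}$ with rates $w_{z,p}=(1+X_{z,p})^{1/\tau}$. Both sides prefer smaller costs. All expectations below are at $X=0$, where the output is uniform by symmetry.

**Step 1: the expected matching cost.** Consider a sweep with $n$ unmatched clusters. Let $\ell_z$ be the cost of the previous proposal of cluster $z$, initially zero. Every predicate that has received a proposal has been removed. By memorylessness, given all earlier proposals and their costs, the excesses $\xi_{z,p}-\ell_z$ on the remaining pairs are independent standard exponentials.

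The new proposals are therefore independent and uniform, and each of the $n$ values $\ell_z$ increases by $1/n$ in expectation. The expected matching cost thus equals the expected number $h_k$ of sweeps. Moreover, $h_0=0$ and $h_n=1+\mathbb Eh_{E_n}$, where $E_n<n$ counts the empty boxes after $n$ uniform throws into $n$ boxes.

A coupon collector with $n$ types needs at least $n$ draws, and needs $nH_e$ further draws on average when $e$ types are missing. Hence $nH_n=n+n\,\mathbb EH_{E_n}$. Induction gives $h_k=H_k$.

**Step 2: conditional costs.** Given the output $\iota$, symmetry makes the expected cost the same on all matched pairs, and the same on all unmatched pairs. These two values do not depend on $\iota$. By Step 1 they are

$$\frac{H_k}k\qquad\text{and}\qquad\frac{k^2-H_k}{k(k-1)},$$

which differ by $\gamma_k$. Since the entries of $X$ sum to zero,

$$\mathbb E\Big[\sum_{z,p}X_{z,p}(1-\xi_{z,p})\,\Big|\,\iota\Big]=\gamma_k\langle X,A_\iota\rangle.\tag{3}$$

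**Step 3: change of measure.** We have $k!P_{\mathbf Q}(\iota)=\mathbb E[e^\Lambda\mid\iota]$, where $\Lambda=\sum_{z,p}(\log w_{z,p}-(w_{z,p}-1)\xi_{z,p})$. With $\Xi=\sum_{z,p}\xi_{z,p}$, Taylor expansion gives

$$\Lambda=\frac1\tau\sum_{z,p}X_{z,p}(1-\xi_{z,p})+O\big(\|X\|^2(k^2+\Xi)\big),\qquad|\Lambda|=O\big(\|X\|(k^2+\Xi)\big).$$

The variable $\Xi$ is $\mathrm{Gamma}(k^2,1)$ and is independent of $\xi/\Xi$, which determines $\iota$. For small $c_0$, it follows that $\mathbb E[\Lambda^2e^{|\Lambda|}\mid\iota]=O(k^4\|X\|^2)$. Now use $|e^\Lambda-1-\Lambda|\le\Lambda^2e^{|\Lambda|}$ and Equation (3). □

**Proof of Theorem 1.** By transitivity, $A_\iota$ averages to $\mathbf U$ on each coset $c$, so $\langle X,A_\iota\rangle$ averages to zero. Lemma 1 gives

$$P_{\mathbf Q}(c)=\frac{|G|}{k!}\big(1+O(k^4\|X\|^2)\big),\qquad P_{\mathbf Q}(\iota\mid c)=\frac{1+\frac{\gamma_k}\tau\langle X,A_\iota\rangle+O(k^4\|X\|^2)}{|G|}.\tag{4}$$

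The conditional mean of $k(A_\iota-\mathbf U)$ is therefore $(k\gamma_k/\tau)\Sigma_cX$, with error $O(k^4\|X\|^2)$ in each entry. The weights are fixed given the cosets, so Equation (2) gives the stated mean. Finally, $\|M_t\|_{\rm op}=a+bk\gamma_k\|\Sigma_t\|_{\rm op}/\tau$. □

If $G$ is doubly transitive and $X\in V$, then

$$(\Sigma_cX)_{z,p}=\frac{X_{z,p}}k+\frac1{k(k-1)}\sum_{z'\ne z,\,p'\ne p}X_{z',p'}=\frac{X_{z,p}}{k-1}.\tag{5}$$

Taking $G=S_k$ shows that $\mathbb E\langle X,A_\iota\rangle^2=\|X\|^2/(k-1)$ for uniform $\iota$.

## C ISOTROPY ON LARGE-K

### C.1 The Score as a Quadratic Statistic

Let $V_0$ consist of the matrices in $V$ with zero diagonal. Let $f_y$ be the fraction of nonzero differences with color $y$. Define $R^y\in V_0$ by $R^y_{p,p'}=\mathbb I[\chi(p'-p)=y]-f_y$ for $p\ne p'$.

For $z\ne z'$, let $N^y_{z,z'}$ count the examples with clusters $(z,z')$ and label $y$. Set $N^y_{z,z}=0$, since such examples are never consistent. Let $B^y$ be the orthogonal projection of $N^y$ onto $V_0$. Examples have length two, and $V_0$ is invariant under relabeling, so

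$$S(\iota)=\text{const}+2F(\iota),\qquad F(\iota)=\sum_y\sum_{z,z'}B^y_{z,z'}R^y_{\iota(z),\iota(z')}.$$

Put

$$s^2=k^{-2}\sum_{y,y'}\Big(\langle B^y,B^{y'}\rangle\langle R^y,R^{y'}\rangle+\langle B^y,(B^{y'})^\top\rangle\langle R^y,(R^{y'})^\top\rangle\Big).$$

Call an instance *regular* if $s\ge p_0^2k/3$ and every $B^y$ and $R^y$ has operator norm at most $\sqrt k\log k$ and entries bounded by $\log^2k$ in absolute value.

**Lemma C.1 (Regularity).** *A Large-K instance is regular with probability $1-o(1)$.*

*Proof.* A nonidentity multiplier of $\mathbb Z_k$ moves at least $k/2$ points, so it preserves $\chi$ with probability at most $8^{-k/4}$. We may therefore ignore rejection. The matrix $R^y$ is circulant. Hoeffding's inequality for its Fourier coefficients gives $\|R^y\|_{\rm op}=O(\sqrt{k\log k})$ and $f_y=1/8+o(1)$ with high probability.

Condition on $\chi$. The endpoint channel is $\kappa I+(1-\kappa)\mathbf U$, where $\kappa=p_0-(1-p_0)/(k-1)$. Hence $\mathbb EN^y$ has entries at most $4$ and projects to $4\kappa^2R^y$.

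The matrix Bernstein inequality (Tropp, 2012) states that independent centered $k\times k$ matrices $Z_i$ of operator norm at most $2$ satisfy

$$\Pr\Big[\Big\|\sum_iZ_i\Big\|_{\rm op}\ge u\Big]\le2k\exp\Big(-\frac{u^2}{2\nu+4u/3}\Big),$$

where $\nu$ bounds the norms of $\sum_i\mathbb EZ_iZ_i^\top$ and $\sum_i\mathbb EZ_i^\top Z_i$. With one summand per example we can take $\nu=4k$. Thus $\|N^y-\mathbb EN^y\|_{\rm op}=O(\sqrt{k\log k})$ with high probability.

Scalar Chernoff bounds show that $N^y-\mathbb EN^y$ has entries $O(\log k)$ and row and column sums $O(\sqrt{k\log k})$. Projection onto $V_0$ subtracts $u_z+u'_{z'}+u_0$ off the diagonal, with $u,u'$ summing to zero. Its row and column sums are $(k-1)(u_z+u_0)-u'_z$ and $(k-1)(u'_z+u_0)-u_z$. Solving these equations shows that each subtracted entry is $O(\sqrt{\log k/k})$. The bounds on $B^y$ follow.

Finally, $F(\mathrm{id})=\sum_y\langle N^y,R^y\rangle$ has mean $(7/2+o(1))p_0^2k^2$ and variance $O(k^2)$. Consider the matrix with rows $(z,z')$, columns $(p,p')$, and entries $\sum_y(B^y_{z,z'}R^y_{p,p'}+B^y_{z',z}R^y_{p',p})$. It has rank at most $16$, trace $2F(\mathrm{id})$, and squared Frobenius norm $2k^2s^2$. Hence $4F(\mathrm{id})^2\le32k^2s^2$, which gives the bound on $s$. □

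### C.2 A Reweighted Central Limit Theorem

We now work along an arbitrary sequence of regular instances. Let $W=F/s$, and let $Z$ be standard Gaussian.

**Lemma C.2 (Reweighted moments).** *For uniform $\iota$ and each fixed integer $r\ge0$,*

$$\mathbb EW^r\to\mathbb EZ^r,\qquad k\,\mathbb E\big[W^r\langle X,A_\iota\rangle^2\big]\to\mathbb EZ^r,$$

*uniformly over $X\in V$ with $\|X\|=1$.*

*Proof.* **Step 1: patterns.** Each term in the expansion of $F^r\langle X,A_\iota\rangle^2$ has $r$ colors and $2r+2$ cluster indices. Record the colors and the coincidences among indices by a *pattern* $\Gamma$. This is a directed multigraph with $v$ vertices, $r$ numbered colored edges, and two numbered marks for the factors of $X$. A mark contributes one to the degree of its vertex.

Give the marks vectors $u,u'\in\mathbb R^k$, and give each edge of color $y$ the matrix $B^y$. Let $\hom(\Gamma)$ be the product of the corresponding entries, summed over all maps from the vertices to $[k]$. Restricting to injective maps defines a bilinear form $u^\top B_\Gamma u'$. Define $R_\Gamma$ likewise. Since $\iota$ sends distinct clusters to uniformly chosen distinct predicates,

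$$\mathbb E\big[F^r\langle X,A_\iota\rangle^2\big]=\sum_\Gamma\frac{(k-v)!}{k!}\langle X,B_\Gamma XR_\Gamma^\top\rangle.\tag{6}$$

With $P=I-\mathbf U$ we have $X=PXP$. It therefore suffices to estimate $PB_\Gamma P$ and $PR_\Gamma P$ in operator norm. Take $u,u'$ with zero sum and Euclidean norm $\sqrt k$.

**Step 2: bounds.** By Möbius inversion, $u^\top B_\Gamma u'$ equals $\hom(\Gamma)$ plus a bounded linear combination of terms $\hom(\Gamma')$, where $\Gamma'$ is obtained by merging vertices.

Consider any of these patterns, including $\Gamma$, and let it have $v'\le v$ vertices. Its sum vanishes if some vertex has degree one. Otherwise $v'\le r+1$, and the entry bounds and Cauchy–Schwarz bound the sum by $k^{v'+o(1)}$. This is at most $k^{(v+r)/2+o(1)}$ unless $v'=v=r+1$.

In the remaining case every degree is two, so $\Gamma$ consists of cycles and one path joining the marks. A loop contributes zero. By the operator norm bounds, a cycle or path with $\ell$ edges contributes at most $k^{1+\ell/2+o(1)}$. Compared with one factor of $k$ per vertex, this saves $k^{1/2}$ for a cycle with $\ell\ge3$ or a path with $\ell\ge1$.

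Call $\Gamma$ *dominant* if it consists of disjoint double edges and an isolated vertex carrying both marks. We have shown that

$$\|PB_\Gamma P-h_B(\Gamma)P\|_{\rm op}\le k^{(v+r)/2-1+o(1)},$$

where $h_B(\Gamma)=0$ unless $\Gamma$ is dominant. For dominant $\Gamma$, it is the product over double edges of $\langle B^y,B^{y'}\rangle$ or $\langle B^y,(B^{y'})^\top\rangle$, according to orientation, and $|h_B(\Gamma)|\le k^{r+o(1)}$. The same statements hold for $R$.

**Step 3: summation.** Equation (6) now gives

$$k\,\mathbb E\big[F^r\langle X,A_\iota\rangle^2\big]=k^{-r}\sum_{\Gamma\text{ dominant}}h_B(\Gamma)h_R(\Gamma)+O(k^{r-1/2+o(1)}).$$

The main term is zero for odd $r$. For even $r$, summing over pairings, colors and orientations gives $(r-1)!!\,s^r$. Dividing by $s^r=\Omega(k^r)$ proves the second limit. The same count without marks, with $r$ replacing $r+1$, proves the first. □

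### C.3 Elite Selection

**Proof of Proposition 1. Step 1: empirical averages.** By Equation (5), $(k-1)\langle X,A_\iota\rangle^2$ is a probability density when $\|X\|=1$. Lemma C.2 and the method of moments show that $W$ converges to $Z$, with all moments, under any sequence of these densities.

Let $\phi\ge0$ be fixed, of polynomial growth, and continuous except at finitely many points. Since $W$ is constant on cosets, it follows that

$$\mathbb E\phi(W)\to\mathbb E\phi(Z),\qquad\big\|k\,\mathbb E[\phi(W)\Sigma_{G\iota}]-\mathbb E\phi(Z)I\big\|_{\rm op}\to0.$$

By positivity, these limits also hold under $P_{\mathbf Q^{(t)}}$, whose density is uniformly $1+o(1)$ by Lemma 1. Write $W_j=W(\iota_j)$. Since $|W|\le k^2$, Hoeffding's inequality applied entrywise yields

$$\frac1m\sum_j\phi(W_j)=\mathbb E\phi(Z)+o(1),\qquad\frac km\sum_j\phi(W_j)\Sigma_{c_j}=\mathbb E\phi(Z)I+o(1),\tag{7}$$

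except with probability $\exp(-m/k^{O(1)})$. We use finitely many functions $\phi$, with growth exponents depending only on $\rho$. For large $C$, the total failure probability is at most $e^{-\sqrt m}$.

**Step 2: an envelope for the weights.** By Equation (7), the empirical upper $\rho$, $\rho/2$ and $\rho/4$ quantiles of $W$ lie within any fixed tolerance of three distinct Gaussian quantiles. Since $s\to\infty$, the values $\log(1+S-S_{\min})$ in the top quarter of the elites exceed those in the bottom half by a positive constant. Thus $1/\tau_s\le\beta$ for some $\beta=\beta(\rho)$.

Weights are nondecreasing in the score, so the median elite has weight $O(1/m)$. Comparing each better elite with it in Equation (1) gives

$$\omega_j\le\psi(W_j)/m,\qquad\psi(w)=D(1+|w|)^\beta,$$

for some $D=D(\rho)\ge1$. This bounds $\max_j\omega_j$, and Equation (7) with $\phi=\psi^2$ bounds $v_t$.

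**Step 3: comparison between cells.** Let $(q_j)$ be either $(\omega_j)$ or $(\omega_j^2/v_t)$. It is a probability vector that is nondecreasing in the score. Since $v_t\ge1/m$, it satisfies $q_j\le\psi(W_j)^2/m$.

Partition $\mathbb R$ into consecutive intervals $I_1,\dots,I_n$ of Gaussian mass $1/n$. Let $q(I_i)$ be the total weight of the candidates with $W_j\in I_i$. Each interval contains $(1+o(1))m/n$ candidates. By monotonicity, a candidate in $I_i$ has weight at most $(1+o(1))\frac nm q(I_{i+1})$ if $i<n$, and at least $(1-o(1))\frac nm q(I_{i-1})$ if $i>1$.

Put $\epsilon_n=\mathbb E[\psi(Z)^2\,\mathbb I[Z\in I_n]]$, so that $q(I_n)\le\epsilon_n+o(1)$. Applying Equation (7) on each interval, with the envelope on the last, gives

$$(1-\epsilon_n-o(1))I\preceq k\sum_jq_j\Sigma_{c_j}\preceq(1+\epsilon_n+o(1))I.$$

Choose a fixed $n$ with $\epsilon_n<\delta/2$. □

## D ANALYSIS OF THE TRAJECTORY

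Fix regular instances. Put $\theta=a+b/\tau$ and $\theta_1=(1+\theta)/2$, so that $\theta<1$ exactly when $\tau>\tau^\star$. While $\|X_t\|\le k^{-6}$, Theorem 1 gives

$$X_{t+1}=M_tX_t+r_t+\zeta_t,\qquad\|r_t\|=O(k^5\|X_t\|^2),\tag{8}$$

where $\zeta_t=bk\sum_j\omega_j(A_{\iota_j}-\mathbb E_{\mathbf Q^{(t)}}[A_\iota\mid c_j])$. Given the past and the cosets, these summands are independent and centered. In a $\delta$-isotropic round with $k$ large, $\|M_t-\theta I\|_{\rm op}\le\delta'$, where $\delta'=2b\delta/\tau$. We take $\delta$ to be a sufficiently small constant.

### D.1 Trapping

**Proof of Theorem 2, part 1.** In an isotropic round, Hoeffding's inequality gives

$$\Pr\big[\|\zeta_t\|>m^{-2/5}\big]\le2k^2\exp\Big(-\frac{2m^{1/5}}{C_0k^4}\Big)\le e^{-m^{1/6}}.$$

Suppose $\|X_t\|\le m^{-1/3}\le k^{-6}$. Except with probability $2e^{-m^{1/6}}$, the round is isotropic and

$$\|X_{t+1}\|\le\theta_1\|X_t\|+m^{-2/5}\le m^{-1/3}.$$

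A union bound over $k!$ rounds proves confinement. During confinement, Lemma 1 gives $P_{\mathbf Q^{(t)}}(G)\le2k/k!$. Summing over the $mT$ candidates proves the sampling bound. □

If $T$ is bounded, the same recursion gives $\|X_t\|=O(m^{-2/5})$ for $t\le T$ at every temperature. Thus, in both cases of Theorem 3, with probability $1-o(1)$ all rounds are isotropic and all $\|X_t\|\le m^{-1/3}$.

### D.2 Final Decoding

We use Yurinskii's coupling (Pollard, 2002, Chapter 10). Let $Y_i$ be independent centered vectors in $\mathbb R^d$, let $u>0$, and put $\Delta=du^{-3}\sum_i\mathbb E\|Y_i\|^3$. There is a centered Gaussian vector $Y$ with the covariance of $\sum_iY_i$ such that

$$\Pr\Big[\Big\|\sum_iY_i-Y\Big\|>3u\Big]=O\big(\Delta(1+|\log\Delta|/d)\big).$$

**Proof of Theorem 3. Step 1: independent reference candidates.** Consider the last $L=\min(T,\lceil\log^2m\rceil)$ rounds. In each, we couple the candidates with reference candidates that are independent and uniform given the past.

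First couple the two lists of cosets. By Equation (4), the chi-squared divergence for one coset is $O(k^8m^{-4/3})$. Additivity of relative entropy and Pinsker's inequality bound the total variation between the lists by $O(k^4m^{-1/6})$. The lists therefore agree in all $L$ rounds with probability $1-o(1)$.

When the lists agree, couple the candidates independently within their cosets. By Equation (4), each pair differs with probability $O(km^{-1/3})$. In an isotropic round, the reference noise $\zeta_t^0=bk\sum_j\omega_j(A_{\iota_j^0}-\mathbf U)$ then satisfies

$$\mathbb E\|\zeta_t-\zeta_t^0\|^2=O(k^4m^{-4/3}),$$

conditionally on the past and the cosets.

Unroll Equation (8) over these rounds. All products of the $M_t$ have bounded norm. The initial term vanishes if $L=T$, and otherwise has norm at most $\theta_1^L\le1/m$. The other errors are of total order $Lk^5m^{-2/3}$. With probability $1-o(1)$, therefore,

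$$\|X_T-X^0\|\le m^{-3/5},\qquad X^0=\sum_{t=T-L}^{T-1}M_{T-1}\cdots M_{t+1}\zeta_t^0,$$

where $X^0$ is computed entirely from the reference candidates.

**Step 2: a nearly spherical Gaussian.** Condition on all reference cosets, and assume their rounds are isotropic. Then $X^0$ is a sum of independent centered vectors of norms $O(k^{3/2}\omega_j)$. Their third moments sum to at most $Lk^{O(1)}m^{-2}$. Yurinskii's coupling with $u=m^{-3/5}$ has $\Delta\to0$. It gives a conditionally Gaussian $Y\in V$ such that, with probability $1-o(1)$,

$$\|X_T-Y\|\le4m^{-3/5}.\tag{9}$$

The covariance of $\zeta_t^0$ is $b^2k^2v_t\Sigma'_t$. Hence the covariance of $Y$ lies between $\sigma_-^2I$ and $\sigma_+^2I$, where

$$\sigma_\pm^2=(1\pm\delta)\,b^2k\sum_{l=0}^{L-1}(\theta\pm\delta')^{2l}v_{T-1-l}.$$

We have $1/m\le v_t\le C_0/m$, and either $\theta<1$ or $L$ is bounded. Consequently $\sigma_-=\Omega(\sqrt{k/m})$ and $\sigma_+/\sigma_-=1+O(\delta)$.

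**Step 3: comparison of matchings.** Write $Y=Y'+Y''$, with independent centered Gaussian terms and $Y'\sim\mathcal N(0,\sigma_-^2I)$ on $V$. Realize $Y'$ as the projection of a matrix $\widetilde Y$ with independent $\mathcal N(0,\sigma_-^2)$ entries.

Match the rows of $\widetilde Y$ in order, each to its largest available entry. The selected entries are independent maxima of $k,k-1,\dots,1$ Gaussians. Their sum is $(1+o(1))\sigma_-k\sqrt{2\log k}$ with high probability. Projection changes this sum by $\langle\widetilde Y,\mathbf U\rangle$, which has variance $\sigma_-^2$. Adding $Y''$ contributes a centered term of variance at most $k\sigma_+^2$. Thus, with high probability,

$$\max_\iota\langle Y,A_\iota\rangle\ge(1-o(1))\,\sigma_-k\sqrt{2\log k}.$$

At most $|G|2^kk^{(1-\alpha)k}$ interpretations agree with some member of $G$ on at least $\alpha k$ clusters. Each has a centered Gaussian weight of variance at most $k\sigma_+^2$. By a union bound, with high probability all their weights are at most

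$$(1+o(1))\,\sigma_+k\sqrt{2(1-\alpha)\log k}.$$

Choose $\delta$ so that $\sqrt{1-\alpha}\,\sigma_+/\sigma_-$ is at most a constant below one. The two bounds then differ by $\Omega(\sigma_-k\sqrt{\log k})$. By Equation (9), replacing $Y$ with $X_T$ changes each matching weight by at most $4\sqrt k\,m^{-3/5}$, which is of smaller order. Since $\hat\iota$ maximizes $\langle X_T,A_\iota\rangle$, the theorem follows. □

### D.3 Escape and Doubly Transitive Tasks

**Proof of Theorem 2, part 2.** Equation (9) with $T=1$ gives $\|X_1\|=\Omega(k\sqrt{k/m})$ with probability $1-o(1)$, since $\dim V=(k-1)^2$.

Suppose $0<\|X_t\|\le k^{-6}$, and set $e=X_t/\|X_t\|$. In an isotropic round, Equation (8) gives

$$\|X_{t+1}\|\ge\langle X_{t+1},e\rangle\ge(\theta-\delta'-O(1/k))\|X_t\|+\langle\zeta_t,e\rangle.$$

The last term is centered, with conditional variance $O(k/m)$. Since $\theta>\theta_1>1$, Chebyshev's inequality gives $\|X_{t+1}\|\ge\theta_1\|X_t\|$, except with probability $O(k/(m\|X_t\|^2))+e^{-\sqrt m}$. Growth at this rate passes $k^{-6}$ within $O(\log m)$ rounds. Along the way, the failure probabilities sum to $O(k^{-2})+O(e^{-\sqrt m}\log m)=o(1)$. □

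**Proof of Corollary 1.** Equation (5) and Theorem 1 give the critical temperature. With equal weights, $\Sigma'_t=\Sigma_t=I/(k-1)$ and $v_t=\max_j\omega_j=1/\lceil\rho m\rceil$. Every round is therefore $\delta$-isotropic for large $k$. The proofs in this appendix use the instance only through isotropy and the size of $G$, so they apply with the stated replacement. □
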